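# Distributed sub-optimal resource allocation over weight-balanced graphs: a short global analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main results of Liang, Zeng & Hong on their singularly perturbed algorithm for resource allocation over weight-balanced graphs. We first obtain the equilibrium by minimizing a residual, which a single convexity inequality shows to be level bounded. Then one Lyapunov function, with no weight to tune, gives exponential convergence. Finally, one inner product bounds the distance to the optimal solution. The algorithm parameter need not be small, and the constant in the primal error bound is sharp.

## 1 Introduction

In distributed resource allocation, a network of agents divides a fixed resource at least total cost by communicating only with neighbors. Laplacian-gradient methods solve this problem from a feasible initial point (Xiao & Boyd 2006, Cherukuri & Cortés 2015). Primal-dual methods with auxiliary states allow arbitrary initial points on undirected graphs (Yi, Hong & Liu 2016), but dynamics of this type can diverge on directed ones (Gharesifard & Cortés 2014).

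Liang, Zeng & Hong (2018) replaced the auxiliary states by a consensus gain $1/\varepsilon$. They proved that, for small $\varepsilon$, their algorithm has a unique equilibrium, which is globally attractive, feasible, and within $O(\varepsilon)$ of the optimum. Their existence proof and error bound rest on a Taylor expansion, a resolvent estimate uniform in $\varepsilon$, and a contraction on a small ball. Their convergence proof uses the invariance principle, a linearization, a Lyapunov matrix equation, and three Lyapunov functions.

The closest later work is Liang, Zeng, Chen & Hong (2020), which treats a projected variant with inequality constraints. It obtains the equilibrium by a small-gain argument between a variational inequality and a complementarity problem. It again needs a small $\varepsilon$, and it gives no convergence rate. For centralized primal-dual dynamics, exponential rates follow from quadratic forms with a tuned cross term (Nguyen, Vu, Turitsyn & Slotine 2018, Qu & Li 2019). Cherukuri, Mallada, Low & Cortés (2018) instead added the squared speed to the squared distance from the saddle points, and proved asymptotic and input-to-state stability. We borrow their Lyapunov function.

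Our purpose is to show that the three theorems of Liang et al. (2018) require no perturbation argument. The algorithm and the original statements are theirs, and our contributions concern the proofs. (i) We write the equilibrium equation as $\Psi(x)=b$ and observe that the cost satisfies $f\le f\circ\Psi$. This gives existence for every $\varepsilon>0$ without a fixed-point theorem. (ii) We obtain convergence and its exponential rate from one estimate, without the invariance principle or linearization. (iii) We derive the error bound, with a sharp primal constant, directly from the nonnegativity of the Laplacian form. Beyond calculus and linear algebra, we use only the basic existence and continuation theorem for differential equations.

Section 2 collects the preliminaries and states the problem. Section 3 recalls the algorithm and the results to be proved, Section 4 proves them, and Section 5 concludes.

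*Notations:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbb B$ for the closed unit ball, $col(\cdot)$ for stacking of columns, and $\otimes$ for the Kronecker product. The consensus subspace of $\mathbb R^{nN}$ is $\mathcal C=\{col(\mu,\dots,\mu)\mid\mu\in\mathbb R^n\}$, so that $\mathcal C^\perp=\{col(y_1,\dots,y_N)\mid\sum_i y_i=0\}$.

## 2 Preliminaries and Formulation

This section records some standard facts on convex functions and graphs, and then states the problem.

### 2.1 Preliminaries

A twice continuously differentiable function $f$ is *$c_0$-strongly convex*, with $c_0>0$, if $\nabla^2f\ge c_0I$ everywhere. Then, for all $x$ and $y$,

$$f(y)\ge f(x)+\nabla f(x)^T(y-x)+\tfrac{c_0}{2}\|y-x\|^2,\tag{1}$$

$$(y-x)^T(\nabla f(y)-\nabla f(x))\ge c_0\|y-x\|^2.\tag{2}$$

A function is *level bounded* if all its sublevel sets are bounded. By (1), $f$ is level bounded. A continuous level bounded function attains its minimum on every nonempty closed set. Also, $\nabla f$ is Lipschitz continuous on each closed ball, with constant the maximum of $\|\nabla^2f\|$ on that ball.

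Let $\mathcal G$ be a directed graph on $\{1,\dots,N\}$ with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives information from $j$. It is *weight-balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$, and *strongly connected* if each node can reach every other along a directed path. Its Laplacian is $L=\operatorname{diag}(\sum_ja_{ij})-[a_{ij}]$, and we put $\mathbf L=L\otimes I_n$.

**Lemma 1.** *If $\mathcal G$ is strongly connected and weight-balanced, then*

$$y^T\mathbf Ly=\tfrac12\sum_{i,j}a_{ij}\|y_i-y_j\|^2\ge0\quad\text{for all }y\in\mathbb R^{nN}.\tag{3}$$

*Moreover, $\mathbf L$ has kernel $\mathcal C$ and range $\mathcal C^\perp$.*

*Proof.* We have $y^T\mathbf Ly=\sum_{i,j}a_{ij}(\|y_i\|^2-y_i^Ty_j)$, and balance gives $\sum_{i,j}a_{ij}\|y_i\|^2=\sum_{i,j}a_{ij}\|y_j\|^2$. This proves (3). Both $\mathbf L$ and $\mathbf L^T$ vanish on $\mathcal C$, and by (3) and connectivity they vanish nowhere else. The range of $\mathbf L$ is therefore $(\ker\mathbf L^T)^\perp=\mathcal C^\perp$. $\square$

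### 2.2 Problem formulation

Agent $i$ has a decision $x_i\in\mathbb R^n$, a cost $f_i$, and a resource $b_i\in\mathbb R^n$. With $x=col(x_1,\dots,x_N)$ and $b=col(b_1,\dots,b_N)$, the problem is

$$\min_{x\in\mathbb R^{nN}}\ f(x)\triangleq\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^Nx_i=\sum_{i=1}^Nb_i.\tag{4}$$

Its feasible set is $b+\mathcal C^\perp$. We use the same hypotheses as Liang et al. (2018).

**Assumption 1.** *The cost $f$ is twice continuously differentiable and $c_0$-strongly convex, and $\mathcal G$ is strongly connected and weight-balanced.*

**Lemma 2.** *Under Assumption 1, problem (4) has a unique solution $x^*$. Put $\lambda^*=-\nabla f(x^*)$. Then*

$$\mathbf L\lambda^*=0,\qquad \mathbf L\lambda_0=b-x^*\ \text{ for some }\lambda_0\in\mathbb R^{nN}.\tag{5}$$

*Proof.* Being level bounded and strictly convex, $f$ has exactly one minimizer $x^*$ on $b+\mathcal C^\perp$. Its gradient there is orthogonal to $\mathcal C^\perp$. Thus $\lambda^*\in\mathcal C$ and $b-x^*\in\mathcal C^\perp$, and Lemma 1 gives (5). $\square$

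## 3 Distributed algorithm design

In the algorithm of Liang et al. (2018), agent $i$ keeps a multiplier $\lambda_i\in\mathbb R^n$ and runs

$$\dot x_i=-\nabla f_i(x_i)-\lambda_i,\qquad\varepsilon\dot\lambda_i=-\sum_{j=1}^Na_{ij}(\lambda_i-\lambda_j)+\varepsilon(x_i-b_i),\tag{6}$$

where $\varepsilon>0$. With $A\triangleq\varepsilon^{-1}\mathbf L$, this reads

$$\dot x=-\nabla f(x)-\lambda,\qquad\dot\lambda=x-b-A\lambda.\tag{7}$$

Their Theorems 1–3 assert that, under Assumption 1, there is $\varepsilon_0>0$ such that the following hold for $\varepsilon\in(0,\varepsilon_0)$.

1. System (7) has a unique equilibrium $(\bar x(\varepsilon),\bar\lambda(\varepsilon))$.
2. Every trajectory converges to it. The convergence is globally exponential if $\nabla f$ is globally Lipschitz continuous.
3. The point $\bar x(\varepsilon)$ is feasible, $\|\bar x(\varepsilon)-x^*\|\le\gamma_1\varepsilon$, and $\|\bar\lambda(\varepsilon)-\lambda^*\|\le\gamma_2\varepsilon$. In particular, the equilibrium tends to $(x^*,\lambda^*)$ as $\varepsilon\to0$.

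The constants $\gamma_1$ and $\gamma_2$ are recalled in Remark 4. The design of (6) was guided by a separation of time scales. The analysis below relies instead on the inequality

$$y^TAy\ge0\quad\text{for all }y\in\mathbb R^{nN},\tag{8}$$

which holds for every $\varepsilon>0$ by (3).

## 4 Main Results

We now prove the three statements in order, each for all $\varepsilon>0$. The argument $\varepsilon$ of $\bar x$ and $\bar\lambda$ is omitted.

### 4.1 Equilibrium analysis

The equilibria of (7) are the solutions of

$$\lambda=-\nabla f(x),\qquad x-b=A\lambda.\tag{9}$$

Eliminating $\lambda$ leaves $\Psi(x)=b$, where $\Psi(x)\triangleq x+A\nabla f(x)$.

**Theorem 1.** *Under Assumption 1, algorithm (7) has exactly one equilibrium $(\bar x,\bar\lambda)$ for every $\varepsilon>0$.*

*Proof.* (i) Existence: By (1) and (8),

$$f(\Psi(x))\ge f(x)+\nabla f(x)^TA\nabla f(x)\ge f(x).\tag{10}$$

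If $\Psi$ is bounded on a set, then by (10) $f$ is bounded above on that set, so the set is bounded. Hence $\|\Psi(x)-b\|^2$ is level bounded and has a minimizer $\bar x$. Put $r=\Psi(\bar x)-b$ and $H=\nabla^2f(\bar x)$. Stationarity at $\bar x$ reads $r+HA^Tr=0$. Multiplying by $r^TH^{-1}$ and using (8), we get

$$0=r^TH^{-1}r+r^TA^Tr\ge r^TH^{-1}r.$$

Since $H$ is positive definite, $r=0$. Thus $(\bar x,-\nabla f(\bar x))$ solves (9).

(ii) Uniqueness: If $(x,\lambda)$ and $(x',\lambda')$ solve (9), then by (2) and (8),

$$c_0\|x-x'\|^2\le-(\lambda-\lambda')^T(x-x')=-(\lambda-\lambda')^TA(\lambda-\lambda')\le0.$$

So $x=x'$, and then $\lambda=\lambda'$. $\square$

**Remark 1.** Minimizing the residual is a classical way to show that a proper map with nonsingular Jacobian is onto; see Ortega & Rheinboldt (1970) for such Hadamard-type results. The step specific to this problem is (10). It has a simple meaning: $\Psi(x)=b$ is one backward Euler step, of length $1/\varepsilon$ and starting at $b$, for the flow $\dot x=-\mathbf L\nabla f(x)$ of Cherukuri & Cortés (2015). By (10), such a step never increases the cost, whatever its length.

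### 4.2 Convergence and sub-optimality

For convergence, we apply the same energy computation to the error $w\triangleq col(x-\bar x,\lambda-\bar\lambda)$ and to its derivative.

**Theorem 2.** *Under Assumption 1, for every $\varepsilon>0$, each trajectory of (7) exists for all $t\ge0$ and satisfies*

$$\|w(t)\|\le Ke^{-c_0t/K^2}\|w(0)\|,\qquad K\triangleq2+(1+\kappa)(1+\|A\|),\tag{11}$$

*where $\kappa$ is a Lipschitz constant of $\nabla f$ on $\bar x+\|w(0)\|\mathbb B$. In particular, every trajectory converges to $(\bar x,\bar\lambda)$. If $\nabla f$ is globally Lipschitz continuous, then one $K$ serves all trajectories, and the equilibrium is globally exponentially stable.*

*Proof.* The vector field is $C^1$, so each initial point has a unique maximal solution, and this solution is $C^2$. Write $u=x-\bar x$, $v=\lambda-\bar\lambda$ and $g=\nabla f(x)-\nabla f(\bar x)$. Then

$$\dot u=-g-v,\qquad\dot v=u-Av,\tag{12}$$

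$$\ddot u=-\nabla^2f(x)\dot u-\dot v,\qquad\ddot v=\dot u-A\dot v.\tag{13}$$

When we differentiate $\|w\|^2$ and $\|\dot w\|^2$, the mixed terms cancel. By strong convexity and (8),

$$\tfrac12\tfrac{d}{dt}\|w\|^2=-u^Tg-v^TAv\le-c_0\|u\|^2,\tag{14}$$

$$\tfrac12\tfrac{d}{dt}\|\dot w\|^2=-\dot u^T\nabla^2f(x)\dot u-\dot v^TA\dot v\le-c_0\|\dot u\|^2.\tag{15}$$

By (14), $\|w(t)\|\le\|w(0)\|$. So the solution exists for all $t\ge0$, and $\|g\|\le\kappa\|u\|$ along it. Define

$$V=\|w\|^2+\|\dot w\|^2,\qquad s=(\|u\|^2+\|\dot u\|^2)^{1/2}.$$

The first equation of (12) gives $\|v\|\le(1+\kappa)s$, and the second gives $\|\dot v\|\le s+\|A\|(1+\kappa)s$. Hence $\sqrt V\le s+\|v\|+\|\dot v\|\le Ks$. Adding (14) and (15), we obtain

$$\dot V\le-2c_0s^2\le-2c_0K^{-2}V.$$

This proves (11), because (12) also gives

$$\|w\|\le\sqrt V\le\|w\|+\|\dot u\|+\|\dot v\|\le(3+\kappa+\|A\|)\|w\|\le K\|w\|.\qquad\square$$

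**Remark 2.** Inequality (14), like the uniqueness step of Theorem 1, is the usual monotonicity computation and appears in Liang et al. (2018). The function $V$ is that of Cherukuri et al. (2018, Theorem 5.1), and projected analogues occur in Yi et al. (2016) and Liang et al. (2020). Although (7) is generally not a saddle-point flow, $V$ gives the rate at once, because (12) expresses $v$ and $\dot v$ through the dissipated quantities $u$ and $\dot u$.

**Remark 3.** The following refinement is not needed for the three statements. Keeping the term discarded in (15) gives an exponent that does not vanish as $\varepsilon\to0$. Let $\nabla f$ be globally $\kappa$-Lipschitz continuous, and let $\Pi$ be the orthogonal projector onto $\mathcal C$. By (3) and connectivity, there is $\sigma>0$ with $y^T\mathbf Ly\ge\sigma\|y-\Pi y\|^2$ for all $y$. Since $\Pi\dot v=\Pi u$,

$$V\le\big(2+(1+\kappa)^2\big)s^2+\frac\varepsilon\sigma\,\dot v^TA\dot v,\qquad\dot V\le-2c_0s^2-2\dot v^TA\dot v.$$

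Hence $c_0/K^2$ in (11) can be replaced by $\min\{c_0/(2+(1+\kappa)^2),\ \sigma/\varepsilon\}$.

It remains to compare the equilibrium with the optimal solution.

**Theorem 3.** *Under Assumption 1, let $\lambda_0$ be any vector satisfying (5), and put $\gamma=\|\lambda_0\|/c_0$. For every $\varepsilon>0$, the point $\bar x$ is feasible for (4), and*

$$\|\bar x-x^*\|\le\gamma\varepsilon,\qquad\|\bar\lambda-\lambda^*\|\le\kappa_\varepsilon\gamma\varepsilon,\tag{16}$$

*where $\kappa_\varepsilon=\max_{\|z\|\le\gamma\varepsilon}\|\nabla^2f(x^*+z)\|$ is nondecreasing in $\varepsilon$. In particular, $(\bar x,\bar\lambda)\to(x^*,\lambda^*)$ as $\varepsilon\to0$.*

*Proof.* Feasibility holds because $\bar x-b=A\bar\lambda\in\mathcal C^\perp$. Put $z=\bar x-x^*$. By (9) and (5),

$$z=A(\bar\lambda-\lambda^*+\varepsilon\lambda_0),$$

so (8) gives $(\bar\lambda-\lambda^*+\varepsilon\lambda_0)^Tz\ge0$. Since $\lambda^*-\bar\lambda=\nabla f(\bar x)-\nabla f(x^*)$, it follows from (2) that

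$$c_0\|z\|^2\le(\lambda^*-\bar\lambda)^Tz\le\varepsilon\lambda_0^Tz\le\varepsilon\|\lambda_0\|\,\|z\|.\tag{17}$$

Thus $\|z\|\le\gamma\varepsilon$, and consequently $\|\bar\lambda-\lambda^*\|\le\kappa_\varepsilon\|z\|\le\kappa_\varepsilon\gamma\varepsilon$. $\square$

**Corollary 1.** *Under Assumption 1, $0\le f(\bar x)-f(x^*)\le\varepsilon^2\|\lambda_0\|^2/c_0$ for every $\varepsilon>0$. If $b=x^*$, then $(\bar x,\bar\lambda)=(x^*,\lambda^*)$.*

*Proof.* The lower bound follows from feasibility. Since $\lambda^*\in\mathcal C$ and $z\in\mathcal C^\perp$, convexity gives $f(\bar x)-f(x^*)\le-\bar\lambda^Tz=(\lambda^*-\bar\lambda)^Tz$. Now apply (17) and (16). If $b=x^*$, take $\lambda_0=0$ in (16). $\square$

**Remark 4.** Theorem 3 also gives the bounds of Liang et al. (2018) with their constants

$$\gamma_1=k_1(k_1+1)\|\lambda_0\|,\qquad\gamma_2=\gamma_1\sup_{\|z\|\le\delta}\|\nabla^2f(x^*+z)\|.$$

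(They write this Hessian as $\nabla^2f(z)$, where $z$ is the displacement from $x^*$.) In their construction, $k_1>1/c_0$, and $\varepsilon_0$ is chosen so that $\gamma_1\varepsilon\le\delta$ for $\varepsilon<\varepsilon_0$. Therefore $\gamma\le\gamma_1$, and $\kappa_\varepsilon\gamma\le\gamma_2$ for all $\varepsilon<\varepsilon_0$.

### 4.3 Numerical example

The following example, which can be solved by hand, shows that $\gamma$ is sharp. Take three scalar agents on the cycle $1\to2\to3\to1$ with unit weights, $f(x)=\frac12\|x\|^2$ and $b=(1,0,0)^T$. Then $c_0=1$ and $x^*=\frac13(1,1,1)^T$. We may take $\lambda_0=\frac13(1,0,-1)^T$, so that $\gamma=\sqrt2/3$.

With $q=1+\varepsilon$, the equation $\Psi(x)=b$ becomes $qx_1-x_3=\varepsilon$, $qx_2=x_1$, $qx_3=x_2$. Hence

$$\bar x=\frac{(q^2,\ q,\ 1)^T}{q^2+q+1},\qquad\|\bar x-x^*\|=\frac{\gamma\varepsilon}{\sqrt{1+\varepsilon+\varepsilon^2/3}}.$$

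For $\varepsilon=1$, $0.1$ and $0.01$, the ratio of the error to the bound $\gamma\varepsilon$ is about $0.655$, $0.952$ and $0.995$. It tends to $1$ as $\varepsilon\to0$, so $\gamma$ in (16) cannot be multiplied by any universal factor less than one.

## 5 Conclusions

The existence, convergence and sub-optimality theorems of Liang, Zeng & Hong have been proved by three short applications of strong convexity and the inequality $y^T\mathbf Ly\ge0$. The proofs hold for every $\varepsilon>0$, and they give exponential convergence of each trajectory even without a globally Lipschitz gradient. The parameter thus affects the accuracy of the allocation, but not the existence, feasibility or stability of the equilibrium.
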